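# Training Without Regional Local Minima Is NP-Hard: Two Case Studies in Sigmoidal Error Surface Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Error surface analysis seeks to show that a learning task has no regional local minima (spurious valleys), in the expectation that such a task is easier to learn. This paper considers tasks for which every weight configuration is joined to one of zero error by a non-ascending trajectory. We prove that, with the input dimension allowed to grow, it is NP-hard to reach even a small constant mean error on such tasks. The result is obtained for two networks with logistic hidden nodes and unrestricted weights. The first is the fully connected network with one hidden node and short-cut connections, trained by cross-entropy or by least squares with a linear output. The second is a partially connected network with one hidden layer, Boolean inputs and two-valued targets. For the second network, the hard tasks also have no suboptimal relative minima, and the trajectories can be taken strictly descending.

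**Keywords:** Feedforward nets, Error surface, Regional local minimum, Spurious valley, NP-hardness

## List of Mathematical Symbols

| Symbol | Meaning |
|---|---|
| $a,b$ | Slope and offset of the hidden sums on the gauge patterns. |
| $f$ | The logistic function $1/(1+e^{-x})$. |
| $h_P$ | Contribution of the hidden node to the output difference on pair $P$. |
| $\mathbf s,\mathbf u,v$ | Short-cut weights, hidden weights and hidden-to-output weight. |
| $z^\alpha,\tau^\alpha$ | Output sum on pattern $\alpha$, and its correct value. |
| $D,\Delta$ | Second differences of the output sums and hidden outputs on the gauge. |
| $E,\bar E,E_0$ | Error, limiting error, and least error with $v=0$. |
| $N,N_0$ | Numbers of patterns in the task and in its pairs. |
| $\gamma_P,\xi_P$ | Slope and demand of pair $P$. |
| $\Lambda(D)$ | The sum $D_{-1}+2D_0+D_1$. |
| $\Phi(D)$ | Least error on the gauge for given $D$. |

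## 1 Introduction

Hamey (1998) distinguished two ways in which training may become trapped. From a *regional local minimum*, no solution can be reached without first increasing the error. From a plateau or saddle there is a route that never ascends. He found that entrapment on the XOR task is of the second kind, argued that this kind is the easier to overcome, and proposed developing algorithms which escape it. Much later work proves the absence of regional local minima, now usually called spurious valleys, for other networks.

These studies leave a basic question unanswered. Suppose that the analysis succeeds completely, so that a non-ascending route to zero error is known to exist from every starting point. Can the network then be trained efficiently?

The present paper shows that in general it cannot, unless P = NP. Firstly, we prove this for the fully connected network with one logistic hidden node and short-cut connections, under two standard convex costs (theorem 1). Secondly, we prove it for a partially connected layered network on Boolean data, where there are not even suboptimal relative minima (theorem 2). Both are worst-case results in growing input dimension. Both apply to all polynomial-time algorithms, and exclude a constant mean error as well as an exact fit.

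The difficulty is that a reduction from a hard problem naturally turns partial solutions into local minima. Here every such minimum must be avoided throughout weight space, including those at infinity, in networks too narrow for the usual rank arguments.

Section 2 fixes notation and section 3 reviews earlier work. Section 4 gives a criterion for the absence of regional local minima. Section 5 constructs the tasks for the first network and finds escape routes that use infinite weights. Section 6 returns to finite weights and proves both theorems. Section 7 discusses their scope.

## 2 Notation

A task is a list of $N$ patterns, with inputs $I^\alpha$ and targets $t^\alpha$. A pattern may be listed more than once. The *cascade network* has output sum
$$z^\alpha=\phi+\mathbf s\cdot I^\alpha+v\,f(\theta+\mathbf u\cdot I^\alpha).$$
The *layered network* has two groups of inputs, $x_1,\dots,x_n$ and a group of context inputs. Its hidden nodes are numbered $0,\dots,n$. All of them receive the context inputs, and node $j\ge1$ also receives $x_j$, with weight $u_j$. The output node receives only the hidden nodes, with weights $v_j$. In both networks all weights and biases are trainable and unrestricted.

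We consider three costs:

1. A linear output with $E=\frac12\sum(z^\alpha-t^\alpha)^2$.
2. A logistic output with the cross-entropy, less the entropy of the targets, so that an exact fit has $E=0$.
3. A logistic output with $E=\frac12\sum(f(z^\alpha)-t^\alpha)^2$.

Let $\tau^\alpha$ be the output sum that produces the target, and write $E=\sum\ell(z^\alpha,\tau^\alpha)$. The *residual* $R^\alpha=\partial\ell/\partial z^\alpha$ has the sign of $z^\alpha-\tau^\alpha$.

Costs 1 and 2 are the *convex costs*. For them, $\ell$ has a positive, bounded second derivative in $z$ and tends to infinity with $|z|$. In particular $(R^\alpha)^2=O(\ell)$. Only convex costs are used with the cascade network.

We specify cascade tasks by rational values $\tau^\alpha$ from a fixed finite set, with common denominator $Q$. To obtain rational targets for cost 2, multiply these values by $Q\ln(1+1/Q)\in[\frac12,1]$. This rescales the output weights and preserves the stated properties of $\ell$, uniformly in $Q$.

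The letter $\kappa$ denotes positive constants that may change between occurrences. These, and the constants in $O(\cdot)$, are independent of the formula being encoded and of the number $M$ introduced in section 5.2.

## 3 Previous Work

Sprinkhuizen-Kuyper and Boers (1996) analysed the cascade network on XOR, and Hamey (1998) treated the layered XOR network with two hidden nodes. General results excluding valleys or basins concern linear networks (Baldi & Hornik, 1989), low-dimensional feature spaces, or networks with about as many hidden nodes as patterns (Poston, Lee, Choie, & Kwon, 1991; Venturi, Bandeira, & Bruna, 2018; Nguyen, Mukkamala, & Hein, 2018; Li, Ding, & Sun, 2018). In such settings a solution is typically available by linear algebra, so they do not isolate the value of the error surface property itself.

The hardness of training has been studied separately (Judd, 1990; Blum & Rivest, 1992). Lin and Vitter (1991) treated the cascade network with threshold nodes, and Hush (1999) and Šíma (2002) a single sigmoidal node. These results give no guarantee that the hard tasks lack local minima. Safran and Shamir (2016) obtained descending paths from starting points of sufficiently high error by rescaling the output layer. We use their argument for high error levels, but it says nothing about low ones.

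The closest work is that of Furman, Wäldchen, Bei, and Hodgkinson (2026). They show that tree tensor networks have no bad valleys for realizable targets, although these networks can express parities. Their models are multilinear, and their hardness applies to statistical query algorithms such as gradient descent. Parities can still be fitted by Gaussian elimination. The present results concern sigmoidal networks and an explicitly given training set, and apply to every polynomial-time algorithm.

Three further ideas are borrowed. Reasoning with infinite weights and then approximating by finite ones is Hamey's method. Rearranging one half of a system while the other half carries the load appears in Kuditipudi et al. (2019). Our use of signs together with bounded differences is related to Minty's (1962) description of graph colourings by orientations.

The source of hardness is the following consequence of a theorem of Håstad (2001). Consider CNF formulas in which each clause has three literals on distinct variables. It is NP-hard to distinguish satisfiable formulas from those in which no assignment satisfies more than $15/16$ of the clauses. Throughout, $F$ is such a formula with $m$ clauses, and each of its variables occurs in some clause.

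## 4 Definition of Local Minimum

**Definitions.** A *trajectory* is a continuous, piecewise differentiable path of finite weights. Following Hamey, a point represents a *regional local minimum* if the errors reachable from it by non-ascending trajectories are bounded away from $\inf E$. A *relative minimum* is a point that minimizes $E$ over some neighbourhood. A *solution* is a point with $E=0$.

We call a task *unobstructed* if every point has a non-ascending trajectory to a solution. Such a task is exactly realizable and has no regional local minima.

The following lemma lets us work with paths that merely stay below a given level.

**Lemma 1** *(Descent Lemma).* Suppose that, for every $\lambda>0$, each connected component of $\{E<\lambda\}$ contains a solution. Then every point that is not a relative minimum has a strictly descending trajectory to a relative minimum.

**Proof.** The function $E$ is definable in the real exponential field, which is o-minimal (Wilkie, 1996). We use three properties of such structures (van den Dries, 1998).

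- A definable function of one variable has finitely many pieces, on each of which it is $C^1$ and either constant or strictly monotone.
- A point in the closure of a definable set is the limit of a definable path in that set.
- For a continuous definable real function, $\mathbb R$ splits into finitely many points and intervals over each of which the function is definably homeomorphic to the projection of a product.

By the first two properties, a point that is not a relative minimum can be left by a definable, strictly descending path. Let $\lambda$ be the infimum of the errors reachable from the starting point by such paths. It suffices to show that $\lambda$ is reached.

Suppose it is not. Choose $\lambda'>\lambda$ so that $E^{-1}((\lambda,\lambda'))$ is a product with $E$ as first coordinate, and descend to a point of this set. By hypothesis a polygonal path in $\{E<\lambda'\}$ joins this point to a solution. Let $t_1$ be the first time at which its error equals $\lambda$.

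On $[0,t_1)$ write the path in product coordinates as $(e(t),p(t))$. Choose $t_2<t_1$ so that $e(t_2)<e(0)$ and $e$ strictly decreases on $[t_2,t_1)$. Replace $e$ on $[0,t_2]$ by its linear interpolant. The new path is definable, strictly descending, and reaches level $\lambda$, a contradiction. □

## 5 The Cascade Error Surface

We first replace $F$ by a discrete problem in which no partial solution is a trap. We then encode that problem as a task and examine the two parts of the task in turn.

### 5.1 Conflict Systems

A *conflict system* has variables with four values each, and a set of *conflicts*. A conflict consists of two values of different variables. A *safe move* changes one variable to a value that conflicts with none of the other variables' current values. The system is *free* if safe moves lead from every assignment to an assignment without conflicts.

The system for $F$ has a selector with values 1 and 2, and two copies of the following variables:

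- each Boolean variable of $F$;
- for each clause, a pointer whose value is *idle* or one of the clause's three literals.

For a two-valued variable we list each value twice, giving duplicates the same conflicts. Selector value $k$ conflicts with the idle value of every pointer in copy $k$. A pointer value naming a literal conflicts with the value that falsifies that literal in the same copy. There are $O(m)$ variables and conflicts.

If $F$ is satisfiable, this system is free. Say the selector is 1. Make the pointers of copy 2 idle, give that copy a satisfying assignment, and point its pointers at true literals. Then set the selector to 2 and make the pointers of copy 1 idle. All these moves are safe, and no conflict remains.

Conversely, under any assignment, each false clause in the copy named by the selector causes a distinct conflict.

### 5.2 The Task

Most patterns come in *pairs*. Pair $P$ has an input of its own, with unit vector $\mathbf e_P$. Its lower pattern is $\mathbf e_P$, with $\tau=0$. Its upper pattern is $\mathbf e_P+\mathbf d_P$, with $\tau=\tau_P$.

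Each variable of the system receives three further inputs and four *value pairs*, one per value. The first three directions $\mathbf d_i$ are the new unit vectors, with $\tau_i=0$. The fourth is minus their sum, with $\tau_i=0.4$.

Each conflict $\{i,j\}$ receives 31 further inputs and 32 *slack pairs*, indexed by $l$. The first 31 directions are the new unit vectors, with $\tau_l=0$. The last is determined by $40(\mathbf d_i+\mathbf d_j)+\sum_l\mathbf d_l=0$, and has $\tau_l=34$.

List every pair once, and list each value pair once more for each conflict containing that value. Let $N_0=O(m)$ be the number of patterns so far.

The remaining patterns form the *gauge*, whose purpose is to limit $|v|$. Using two new inputs, they are $\mathbf e+k\mathbf e'$ for $k=-2,\dots,2$, with
$$\tau^{0}=0,\qquad \tau^{\pm1}=0.2525-\rho,\qquad \tau^{\pm2}=0.505 .$$
The patterns $k=\pm1$ are listed $N_0$ times and the others $MN_0$ times. The small rational $\rho>0$ and the large integer $M$ are constants fixed in section 5.4. Thus $N=(3+3M)N_0$.

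Define the *slope* $\gamma_P=\mathbf u\cdot\mathbf d_P$ and the *demand* $\xi_P=\tau_P-\mathbf s\cdot\mathbf d_P$. These range over all solutions of
$$\sum_i\gamma_i=0,\qquad\sum_i\xi_i=0.4\tag{1}$$
for each variable, and
$$40(\gamma_i+\gamma_j)+\sum_l\gamma_l=0,\qquad 40(\xi_i+\xi_j)+\sum_l\xi_l=34\tag{2}$$
for each conflict.

The hidden sums on pair $P$ are $c_P\mp\gamma_P/2$. Its output sums are $o_P$ and $o_P+\tau_P+h_P-\xi_P$, where
$$h_P=v\tanh(\gamma_P/4)\,\omega_P,\qquad \omega_P=\frac{1+\cosh(\gamma_P/2)}{\cosh c_P+\cosh(\gamma_P/2)}\in(0,1].\tag{3}$$
The pair's own input allows $c_P$ and $o_P$ to be set freely. Minimizing over $o_P$ gives an error $\psi_P(h_P-\xi_P)$, counting repetitions, where $\psi_P$ is convex and vanishes only at zero.

On the gauge, the hidden sums are $b+ka$ and the output sums are $p+kq+vf(b+ka)$, with $a,b,p,q$ free. Let $\Delta(a,b)$ be the vector of second differences of $f(b+ka)$ at $k=-1,0,1$. The output sums have second differences $D=v\Delta$.

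Minimizing the gauge error over $p,q$ gives a smooth convex function $\Phi(D)$. It vanishes only at
$$D^*=(2\rho,\ 0.505-2\rho,\ 2\rho).$$
Put $\Lambda(D)=D_{-1}+2D_0+D_1=z^{-2}-2z^0+z^2$. Then $\Lambda(D^*)=1.01$.

**Definitions.** A *state* is a tuple $(\xi,\gamma,a,b,v)$ satisfying (1) and (2), with $v>0$. Let $J_P$ be $[0,v]$, $\{0\}$ or $[-v,0]$ according as $\gamma_P$ is positive, zero or negative. The *limiting error* is
$$\bar E=\Phi(v\Delta(a,b))+\sum_P\ \min_{h\in J_P}\psi_P(h-\xi_P).\tag{4}$$
It is the error attainable when the slopes are scaled to infinity. A state is *exact* if $v\Delta=D^*$ and each $\xi_P$ is interior to $J_P$.

### 5.3 The Pairs

**Lemma 2** *(Pair Lemma).* Let the system be free, and take a state with $v\ge1$ and no $\gamma_P$ equal to zero. There is a path which changes only $\xi$ and $\gamma$, on which $\bar E$ does not increase, and which ends with $0<\xi_P\operatorname{sign}\gamma_P<1$ for every $P$.

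**Proof.** Call value $i$ *selected* if $\gamma_i<0$. By (1), each variable has both selected and unselected values. Call a conflict *active* if both its values are selected.

A *flip* reverses the sign of one slope and preserves all other signs. It can be made along a straight line whenever both sign patterns are consistent with (1) and (2). By (4), it does not increase $\bar E$ if the demand of that pair is zero or already has the new sign. For given value slopes, any pattern of slack signs containing both signs is consistent with (2). The all-positive pattern is consistent exactly when $\gamma_i+\gamma_j<0$.

Call a state *standard* if the following hold.

- A selected value has demand in $[0,0.1]$, and demand zero unless it lies in an active conflict. The unselected values of each variable have equal demands.
- In an inactive conflict, one slack pair has negative slope and zero demand. The other 31 have positive slopes and equal demands.
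- In an active conflict, all slack slopes are positive.

In a standard state, unselected values have demands in $[0.1,0.4]$. The slack demands of an inactive conflict therefore have sum in $[2,30]$, and the 31 equal demands lie in $(0,1)$. None of these pairs contributes error. We use three operations.

*(a) Making a state standard, with the value slopes fixed.* Choose final demands $\xi^*$ as follows. For a value in an active conflict, $\xi_i^*$ is the point of $[0,0.1]$ nearest to $\xi_i$. In each inactive conflict, designate one slack pair to end with negative slope, choosing one that is already negative if possible. The definition of standard then determines all final demands except the slack demands of active conflicts.

For an active conflict, choose $\xi_l^*\in[0,\max(v,\xi_l)]$ with sum $34-40(\xi_i^*+\xi_j^*)$. This sum is positive. If $\xi_i^*$ or $\xi_j^*$ equals $0.1$, it is at most 30. Otherwise $\xi_i^*\ge\xi_i$ and $\xi_j^*\ge\xi_j$, so it is at most $\sum_l\xi_l$. In either case the choice is possible.

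Move $\xi$ linearly to $\xi^*$. Whenever a slack slope must change sign, pause to flip it at the first moment its demand is zero or has the new sign. Such a moment exists by the choice of $\xi^*$. The sign patterns produced are consistent: they contain both signs, or are all positive in an active conflict.

Between flips, each demand stays in its current interval $J_P$ or moves towards it. Hence $\bar E$ does not increase.

*(b) Deselecting a value.* In a standard state, let $i$ and $i'$ be selected values of one variable. Raise $\gamma_i$ to a small positive number and lower $\gamma_{i'}$ by the same amount. In every previously active conflict the two value slopes still have negative sum, so all slack signs can be kept. This is a flip with $\xi_i\ge0$. Follow it by (a).

*(c) Selecting a value.* In a standard state, let a variable have just one selected value. Let $j$ be another of its values that conflicts with no selected value. Move $\xi_j$ to zero, sharing its demand equally between the two other unselected values and adjusting the equal slack demands. Only inactive conflicts are affected, and every moving demand stays in its interval. Now flip $\gamma_j$, compensating with a positive slope of the same variable. The result is standard.

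Apply (a), then apply (b) until each variable has one selected value. Each safe move is performed by (c) followed by (b). We thus reach a standard state without active conflicts. Finally make the zero demands slightly negative, adjusting the equal demands to preserve (1) and (2). □

### 5.4 The Gauge

Replacing $a$ by $-a$ reverses $\Delta$ and preserves the gauge error. Replacing $(a,b)$ by $(-a,-b)$ negates $\Delta$. Put
$$A=\tanh(a/2),\qquad B=\tanh a,\qquad T=-\tanh(b/2).$$
The addition formula for $\tanh$ gives
$$\Delta_0=\frac{TA^2(1-T^2)}{1-A^2T^2},\qquad \Lambda(\Delta)=\frac{TB^2(1-T^2)}{1-B^2T^2}<1.\tag{5}$$

Let $\Omega$ be the set of $(r,r')$ with $r>0$ and $r+r'>-1$ such that
$$r+r'<2\qquad\text{or}\qquad(r<1\text{ and }rr'<1).$$
Multiplication by a factor in $(0,1]$ preserves $\Omega$. Small factors lead into the convex part $r+r'<2$, so $\Omega$ is connected. Define the cone
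$$K=\{D:\ D_0>0,\ (D_{-1}/D_0,\,D_1/D_0)\in\Omega\},$$
and put $D^\infty=(0,0.505,0)$.

**Lemma 3** *(Gauge Lemma).* On $a>0$, $b<0$, $v>0$, the map $(a,b,v)\mapsto v\Delta$ is a local diffeomorphism and a covering map onto $K$. Moreover, along any sequence of real triples with $v\Delta\to D^\infty$, we have $|v|\to1.01$.

**Proof.** Use coordinates $X=A/T$ and $Y=AT$, which range over $U=\{0<Y<X,\ XY<1\}$. Put $W_\pm=1+XY\pm2Y$. Applying (5) at $b\mp a$ gives
$$r=\frac{\Delta_{-1}}{\Delta_0}=\frac{(1+X)(1-Y)}{W_+},\qquad r'=\frac{\Delta_1}{\Delta_0}=\frac{(1-X)(1+Y)}{W_-}.$$
Here $W_+<4$ and $W_-\ge(1-Y)^2$. The Jacobian determinant of $(r,r')$ is $-8X(1-Y^2)/(W_+W_-)^2$, which is non-zero. Expansion gives
$$\begin{aligned}W_+W_-(1+r+r')&=(1-XY)(3+XY),\\ W_+W_-(1-rr')&=(X-Y)(X+3Y),\\ W_+W_-(2-r-r')&=4Y(X^2Y+2X-3Y).\end{aligned}$$
The first two expressions are positive. The third is positive when $r\ge1$, since then $X\ge3Y$. Thus $U$ maps into $\Omega$.

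This map is proper. Consider a sequence leaving every compact subset of $U$. If $X\to\infty$ then $r\to\infty$, and if $Y\to1$ then $r\to0$. Otherwise a subsequence tends to a boundary point at which the formulas are continuous. There are three possibilities:

- $XY=1$, where $r+r'=-1$;
- $Y=0$, where $r\ge1$ and $r+r'=2$;
- $X=Y$, where $rr'=1$ and hence $r+r'\ge2$.

None of these limits is in $\Omega$. A proper local diffeomorphism into a connected open set is a covering onto it. Since $v=D_0/\Delta_0$, the first claim follows.

For the second claim, the symmetries allow us to take $a>0$, $b<0$ and $v>0$. Since $r\ge(1-Y)/4$ and $r\to0$, both $A$ and $T$ tend to 1. Since $r'\to0$ and $W_-=(1-A)^2+2A(1-T)$, we have $|T-A|=o((1-A)+(1-T))$. Hence $(1-T)/(1-A)\to1$, which means $a+b\to0$. Thus $f(b+2a)\to1$, while $f(b)$ and $f(b-2a)$ tend to 0. Therefore $\Lambda(\Delta)\to1$ and $v\to\Lambda(D^\infty)=1.01$. □

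Now fix $\rho\le0.01$ so small that two conditions hold.

- (G1) If all five gauge sums are within $\rho$ of their correct values, then $|v|\le1.03$.
- (G2) Two gauge patterns whose sums are wrong by $\rho$ have less total error than one whose sum is wrong by at least $0.05$.

Lemma 3 makes (G1) possible. Let $E_0$ be the least error of the whole task when $v=0$. Taking all output sums to be zero shows that $E_0=O(MN_0)$.

**Lemma 4** *(Escape Lemma).* For a sufficiently large constant $M$, the following hold.

(i) From any state with $\bar E<E_0$ there is a path, changing only $a,b,v$ and not increasing $\bar E$, to a state with $\Lambda(D)\ge1$.

(ii) From any state with $\Lambda(D)\ge1$ there is a path, changing only $a,b,v$, to a state with $D=D^*$. Throughout it $v>1$, and $\Phi$ is at most its initial value.

**Proof of (i).** Consider $D$ with $\Lambda(D)\le1$ and $\Phi(D)\le2E_0$. Let $g=\nabla\Phi(D)$, and let $R_k$ be the total residual of the copies of gauge pattern $k$ at the optimal $p,q$. Since $g\cdot dD=\sum R_k\,dz^k$,
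$$R_{\pm2}=g_{\pm1},\qquad R_{\pm1}=g_0-2g_{\pm1},\qquad R_0=g_{-1}-2g_0+g_1.$$
The bound $(R^\alpha)^2=O(\ell)$ gives $R_{\pm1}=O(\sqrt M N_0)$. Because $\Lambda(D)\le1$, either one of $z^{\pm2}$ is too low by at least $0.0025$, or $z^0$ is too high by that amount. The corresponding total residual has size at least $\kappa MN_0$. With $\mu=-g_0/2$ and $M$ large, it follows that
$$\nabla\Phi(D)=-\mu\,(1,2,1)+O(\sqrt M N_0),\qquad \mu\ge\kappa MN_0.\tag{6}$$

Call a motion *admissible* if $v$ does not decrease, $\Lambda(D)$ increases, and $|dD|=O(d\Lambda(D))$. For large $M$, equation (6) shows that such a motion strictly decreases $\Phi$. The pair terms in (4) cannot increase. We may assume $a\ge0$, and we stop as soon as $\Lambda(D)\ge1$. There are five cases.

*(a) $T\ge\frac14$ and $a>0$.* Here $0<r\le1+X\le5$ and $\Lambda(\Delta)/\Delta_0=2+r+r'>1$. Hence $|\Delta_k|\le6\Lambda(\Delta)$ for each $k$. Increasing $v$ is admissible and leads to $\Lambda(D)=1$.

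*(b) $|T|\le\frac14$ and $a>0$.* By (5), $\partial\Lambda(\Delta)/\partial T\ge B^2(1-3T^2)$. The entries of $\partial\Delta/\partial b$ are second differences of $f'$, so they are $O(\min(a^2,1))=O(B^2)$. Decreasing $b$ until $T=\frac14$ is therefore admissible, and leads to case (a).

For the next two cases, suppose $2a\le|b|$. The five numbers $f'(b+ka)$ are then monotone in $k$, and their range has length $\frac12|\partial\Lambda(\Delta)/\partial a|$. The entries of $\partial\Delta/\partial a$ are second differences of $k\,(f'(b+ka)-f'(b))$. Hence
$$|\partial\Delta/\partial a|=O(|\partial\Lambda(\Delta)/\partial a|).\tag{7}$$

*(c) $a=0$.* Here $D=0$ for all $b$. Move $b$ until $T=\frac14$. A slight increase in $a$ is then admissible by (5) and (7), and leads to case (a).

*(d) $T\le-\frac14$ and $0<2a\le b$.* Decreasing $a$ to zero is admissible by (5) and (7), and leads to case (c).

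*(e) $T\le-\frac14$ and $2a>b$.* We show that this case cannot occur. Since $B\ge|T|$, equation (5) gives $\Lambda(\Delta)\le-|T|^3/(1+T^2)\le-1/68$. Convexity and (6) at $D=0$ then give
$$\Phi(v\Delta)\ge\Phi(0)+\kappa MN_0v.$$
Now consider the best fit to the pairs with $v=0$. Its residuals are orthogonal to all affine functions of the inputs, and have absolute sum $O(N_0)$. The output sums represented in (4) differ from an affine function by at most $v$ on each pattern. By convexity, the pair terms improve on that best fit by at most $O(N_0v)$. For large $M$ this gives $\bar E\ge E_0$, contrary to assumption.

**Proof of (ii).** By (5), $\Lambda(D)\ge1$ implies $b<0$, $a\ne0$ and $v>1$. Take $a>0$, so that $D\in K$. The convex set
$$K_0=\{D:\ D_{-1}>0,\ -D_0<D_{-1}+D_1<2D_0\}$$
lies in $K$ and contains $D^*$.

Suppose that $D\notin K_0$. The fourth difference $D_{-1}-2D_0+D_1$ is then non-negative, whereas its correct value is at most $-0.93$. Its coefficients in the five output sums have absolute sum 16, so one sum is wrong by more than $0.05$. By (G2), $\Phi(D^\infty)<\Phi(D)$. Move $D$ along the segment towards $D^\infty$. This scales $(r,r')$ down, so the path stays in $K$ and enters $K_0$ before its end.

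From $K_0$, move along the segment to $D^*$. Convexity gives the bound on $\Phi$. Since $\Lambda(D^\infty)=\Lambda(D^*)=1.01$, we have $\Lambda(D)\ge1$ throughout. Lemma 3 lifts the path to $(a,b,v)$, and (5) gives $v>1$ on the lift. □

## 6 Reasoning with Infinite Weights

The paths of section 5 control the limiting error, which presumes infinite slopes. We now derive statements about finite weights.

### 6.1 Approximation by Finite Weights

**Lemma 5** *(Approximation Lemma).* If an exact state exists, so does a solution. Further, let $\mathbf w$ have $v>0$ and $E(\mathbf w)<\lambda$. If a path in $\{\bar E<\lambda\}$ joins the state of $\mathbf w$ to an exact state, then the component of $\{E<\lambda\}$ containing $\mathbf w$ contains a solution.

**Proof.** Multiply all $\gamma_P$ in an exact state by a sufficiently large factor $\beta$. By (3), the $c_P$ can then be chosen, with either sign, to give $h_P=\xi_P$. This yields a solution.

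For the second claim, hold $\phi$ and $\theta$ fixed, and confine each $c_P$ to a closed half-line from zero that contains its value at $\mathbf w$. The state and the variables $(\omega,o,p,q)$ are then continuous coordinates for the weights.

Over a fixed state, $E$ is convex in $(\omega,o,p,q)$. Let $\hat E$ be its infimum over these variables. The projection of $\{E<\lambda\}$ onto $\{\hat E<\lambda\}$ is an open map with convex fibres. Hence the preimage of a connected set is connected.

By (3), $\hat E$ is given by (4) with $J_P$ replaced by $\tanh(|\gamma_P|/4)J_P$. It is continuous. When $\gamma$ is replaced by $\beta\gamma$, it decreases to $\bar E$ as $\beta\to\infty$. By compactness, one large $\beta$ puts the whole scaled path in $\{\hat E<\lambda\}$. Increasing the scale from 1 to $\beta$ joins the original state to this path within the same set. A solution lies over its end point. □

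### 6.2 Relative Minima

The substitution $(\phi,v,\theta,\mathbf u)\mapsto(\phi+v,-v,-\theta,-\mathbf u)$ preserves all outputs, so negative $v$ needs no separate treatment.

**Lemma 6** *(Plateau Lemma).* Every relative minimum of the cascade task with positive error has error $\Phi(0)$. A level trajectory joins it to a point that is not a relative minimum.

**Proof.** Points of equal error sufficiently near a relative minimum are also relative minima, and hence stationary.

Suppose first that $v=0$. Then $\sum R^\alpha f(\theta+\mathbf u\cdot I^\alpha)$ vanishes for all nearby $(\theta,\mathbf u)$, and so everywhere by analyticity. Steep thresholds along a generic direction show that every residual is zero, contrary to $E>0$. We may therefore take $v>0$.

Let $R_P$ be the total residual on the upper pattern of $P$. Stationarity makes that on the lower pattern equal to $-R_P$. If $R_P\gamma_P>0$, increasing $|c_P|$ with $o_P$ fixed would reduce the error, by (3). Thus $R_P\gamma_P\le0$ for every $P$. Stationarity in $\mathbf s$ gives $\sum R_P\mathbf d_P=0$, so $\sum R_P\gamma_P=0$ and every term vanishes.

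If $R_P\ne0$, it follows that $\gamma_P=0$. Varying $c_P$ with $o_P$ fixed then preserves all outputs. But it changes $\nabla_{\mathbf u}E$ through the term $vR_Pf'(c_P)\mathbf d_P$, contradicting stationarity. All pairs therefore have zero error.

Since $E$ is convex in $(\phi,\mathbf s,v)$, we have $E=\Phi(D)\le E_0$. If $a$ and $b$ were both non-zero, lemma 3 and the symmetries would give $\nabla\Phi(D)=0$, and hence $E=0$. If $a\ne0$ and $b=0$, case (b) of lemma 4 would reduce the error. Thus $a=0$ and $E=\Phi(0)$. Case (c) supplies the level trajectory and the subsequent descent. □

### 6.3 Application to the Cascade Network

**Theorem 1.** Fix either convex cost. There are a constant $\varepsilon>0$ and a polynomial-time map from formulas $F$ to tasks for the cascade network with the following properties. The inputs are integers in $[-40,40]$, the targets come from a fixed finite set of rationals, and patterns may be repeated.

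(i) If $F$ is satisfiable, the task is unobstructed. From every point, the trajectory to a solution can be taken strictly descending apart from at most one level stretch.

(ii) From the signs of any weights with $E\le\varepsilon N$, one can read off an assignment satisfying more than $15/16$ of the clauses of $F$.

Consequently, unless P = NP, no polynomial-time algorithm finds weights of mean error at most $\varepsilon$ on every unobstructed task for this network.

**Proof.** For (i), the conflict system is free. Lemmas 2 and 3 provide an exact state, since $v\Delta=D^*$ with $v>0$ forces $v>1$. By lemma 5 a solution exists. We verify the hypothesis of lemma 1. Let $E(\mathbf w)<\lambda$.

If $\lambda>E_0$, move $(\phi,\mathbf s,v)$ linearly to the best network with $v=0$. Move the hidden weights to those of a solution, and then move $(\phi,\mathbf s,v)$ linearly to that solution. By convexity the error stays below $\lambda$.

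If $\lambda\le E_0$, then $v\ne0$, and we may take $v>0$. A small perturbation makes every $\gamma_P$ non-zero. The resulting state has $\bar E\le E<\lambda$. Apply lemma 4(i), then lemma 2, then lemma 4(ii). During the last step $v>1$, so every demand remains interior to its interval. The path stays in $\{\bar E<\lambda\}$ and ends at an exact state, and lemma 5 applies.

By lemma 1, any point is a relative minimum or descends strictly to one. If that minimum is not a solution, follow the level trajectory of lemma 6 and apply lemma 1 again. The next relative minimum has error below $\Phi(0)$, so it is a solution.

For (ii), condition (G1) shows that $|v|>1.03$ implies $E\ge\kappa N_0$. For small $\varepsilon$ we therefore have $|v|\le1.03$. Give each variable of the system a value $i$ with $v\gamma_i\le0$. Such a value exists by (1), and can be found from the signs of the weights.

If this assignment contains the conflict $\{i,j\}$, then $h_i,h_j\le0$ and each $h_l\le1.03$. By (2),
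$$40(\xi_i-h_i)+40(\xi_j-h_j)+\sum_l(\xi_l-h_l)\ \ge\ 34-32(1.03)>1 .$$
One of these pairs has $|\xi_P-h_P|>1/112$, so each copy of it has error at least $\kappa$. Every conflict has its own slack pairs and its own copies of its value pairs. The assignment thus has at most $\varepsilon N/\kappa$ conflicts. As $M$ is a constant, this is less than $m/16$ for a small constant $\varepsilon$. By section 5.1, the copy named by the selector is the required assignment.

Finally, suppose a polynomial-time training algorithm exists. Run it for its time bound on the task for $F$, decode the output, and count the satisfied clauses. By (i) and (ii), this decides Håstad's problem. □

### 6.4 Application to the Layered Network

Theorem 1 uses short-cut connections, and its tasks have one level of flat relative minima. Neither feature is needed when partial connectivity is allowed.

**Theorem 2.** Fix a rational $\delta\in(0,\frac12)$ and any of the three costs. There are a constant $\varepsilon>0$ and a polynomial-time map from formulas $F$ to tasks for the layered network with the following properties. The input vectors are Boolean and distinct, and the targets are $\delta$ and $1-\delta$.

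(i) If $F$ is satisfiable, every relative minimum is a solution, and every other point has a strictly descending trajectory to a solution.

(ii) From the signs of any weights with $E\le\varepsilon N$, one can read off an assignment satisfying more than $15/16$ of the clauses of $F$.

Consequently, unless P = NP, no polynomial-time algorithm reaches mean error $\varepsilon$ on every task for this network that has the properties in (i).

**Proof.** Form $F'$ from two disjoint copies of $F$. Add a new variable $\sigma$ to every clause of the first copy and $\neg\sigma$ to every clause of the second. Also add a unit clause on another new variable. Every clause of $F'$ then shares no variable with some other clause.

Call a change of one variable *safe* if it falsifies no true clause. If $F$ is satisfiable, safe changes lead from every assignment to a satisfying one. Set the copy already satisfied by $\sigma$ to a satisfying assignment of $F$, reverse $\sigma$, and satisfy the unit clause.

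Use one input $x_j$ for each variable of $F'$, and one context input for each clause $C$. The clause has two patterns. Both have its context input equal to 1, and are zero on the other context inputs and on variables outside $C$. The lower pattern makes every literal of $C$ false and has target $\delta$. The upper makes every literal true and has target $1-\delta$. Thus $N=4m+2$.

The two output sums are $o_C$ and $o_C+\sum_{j\in C}h_{jC}$. As in (3),
$$h_{jC}=\pm v_j\tanh(u_j/4)\,\omega_{jC},$$
with the plus sign for a positive literal. The context weights set each centre $c_{jC}$ independently.

Regard variable $j$ as true when $v_ju_j>0$. In a false clause every term is non-positive, so the upper output does not exceed the lower and the error is at least $\kappa$. Each false clause of the copy not satisfied by $\sigma$ is therefore charged a constant error. This proves (ii).

*Components of $\{E<\lambda\}$.* Let $E(\mathbf w)<\lambda$, and perturb $\mathbf w$ so that all $v_j$ and $u_j$ are non-zero. Two kinds of motion are available.

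Firstly, node 0 can make the $o_C$ follow any prescribed path while the other nodes move. To obtain sufficient range, enlarge $|v_0|$ beforehand, keeping $\phi+v_0/2$ and each $v_0(f(c_{0C})-\frac12)$ fixed.

Secondly, the terms $h_{jC}$ can follow any path that preserves their signs. Enlarge $|v_j|$ while moving the centres outwards to keep the terms fixed, and then move the centres as required.

Let $\mathcal B$ be the box of vectors of output sums lying coordinatewise between the initial and the correct ones. The error on $\mathcal B$ is at most $E(\mathbf w)$, so it is below $\lambda$ on a convex neighbourhood $\mathcal B'$. In an initially false clause the two sums are in the wrong order. Their ranges in $\mathcal B$ therefore contain a common value $z_C$.

To make a safe change of variable $j$, move $(h,o)$ linearly to a point where:

- the true clauses are fitted exactly;
- the false clauses have $o_C=z_C$;
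- all terms of node $j$, and all terms in false clauses, are arbitrarily small.

Such a point exists with the current signs, because every true clause has a true literal on a variable other than $j$. The output sums stay in $\mathcal B'$ by convexity. Now move $u_j$ linearly to $-u_j$, holding the centres of node $j$ and the $o_C$ fixed. Its terms do not grow in absolute value, so the output sums again stay in $\mathcal B'$.

After finitely many changes all clauses are true, and a last linear motion fits them exactly. The hypothesis of lemma 1 therefore holds.

*Relative minima.* Consider a relative minimum. If $v_j=0$, the incoming weights of node $j$ may be varied without changing the error, and $\partial E/\partial v_j$ must remain zero. Vary its centres separately, taking $u_j\ne0$ when $j\ge1$. The constant function and two distinct translates of $f$ are linearly independent. It follows that both residuals vanish in each clause containing $j$, and that the two residuals cancel in every other clause.

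If $v_0\ne0$, the same cancellation follows from stationarity in $c_{0C}$. Thus the residuals of each clause are always $-R_C$ and $R_C$.

A clause whose nodes all had $v_j=0$ would have equal outputs and zero residuals, which is impossible. Since each clause is disjoint from another, it has an outside node with non-zero output weight. That node can hold $o_C$ fixed under small changes.

As in lemma 6, moving $c_{jC}$ outwards now shows that $R_Ch_{jC}\le0$. Stationarity in $v_j$ gives $\sum_CR_Ch_{jC}=0$, so every such product vanishes. If $R_C\ne0$ and $j\in C$, then $v_j\ne0$ and hence $u_j=0$. Varying $c_{jC}$ with $o_C$ fixed then preserves the outputs but changes $\partial E/\partial u_j$, a contradiction.

Every relative minimum is therefore a solution, and lemma 1 completes (i). The final assertion follows as in theorem 1. □

## 7 Discussion

Hamey envisaged algorithms that might be caught by regional local minima but would escape all other entrapment. A natural requirement on such an algorithm is that it return a point from which no non-ascending trajectory lowers the mean error by more than $\varepsilon$. On an unobstructed task, such a point has mean error at most $\varepsilon$. For the networks studied here, the requirement therefore cannot be met in polynomial time unless P = NP. This applies equally to gradient methods, deterministic line searches and reparameterizations. Randomized methods are excluded in the same way unless NP = RP.

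The proofs also suggest why a downhill route is of so little help. The unused copy of the formula can be rearranged while the error changes by an arbitrarily small amount. The surface permits this rearrangement, but the error need not indicate which rearrangement is wanted. An efficient training guarantee must use more than the existence of descending trajectories, such as a lower bound on the gradient or structure in the data.

The results have definite limits. The tasks are constructed, their input dimension grows, and $\varepsilon$ is small. Nothing is claimed about the minima of tasks obtained from unsatisfiable formulas, and the reduction needs no such claim. The theorems do not cover fully connected networks without short-cuts. In particular, the corresponding question for Hamey's two-hidden-node architecture with many inputs is left open.

## 8 Conclusion

We have constructed tasks for two sigmoidal networks in which every weight configuration has a non-ascending trajectory to an exact solution, yet reaching a small constant mean error is NP-hard. One hidden node suffices when short-cut connections are present and the cost is convex in the output sum. For a partially connected layered network, hardness persists even when every relative minimum is a solution. For these networks, the absence of regional local minima does not by itself make training tractable, unless P = NP.
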